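\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}\newcommand{\cP}{\mathcal P}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}\newcommand{\E}{\mathbb E}
\newcommand{\fnn}{\mathcal F_{\mathrm{NN}}}\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\tol}{\mathrm{tol}}\newcommand{\err}{\mathrm{err}}\newcommand{\sq}{\mathrm{sq}}
\newcommand{\dd}{\mathsf d}\newcommand{\Fit}{\mathrm{Fit}}\newcommand{\Net}{\mathrm{Net}}
\newcommand{\PS}{\mathrm{SS}}

\title{On Minimax Sample Complexity of Offline Reinforcement Learning with Deep ReLU Networks in Besov Spaces:\\ Continuous Actions and Rough Dynamics}
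\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline reinforcement learning (RL), a policy must be learned from logged transitions alone. \citet{NT} bounded the sample complexity of this problem for deep ReLU networks when Bellman updates lie in a ball of the Besov space $B^\alpha_{p,q}$. Their theorem needs smoothness $\alpha>d/\min\{p,2\}$, an oracle for least squares over sparse networks, and a coverage condition that fails on every infinite action space. We remove all three requirements. Let states and actions have dimensions $d_s$ and $d_a$, and put $d=d_s+d_a$ and $\beta=\alpha-d_a/p>0$. For $\epsilon$ below a fixed power of $1/H$, the minimax sample complexity of learning an $\epsilon$-optimal policy is
\[
\tilde\Theta\Big(\frac{\kappa H}{\epsilon^2}\Big(\frac H\epsilon\Big)^{d/\beta}\,\Xi^{(\frac{d}{p\beta}-1)_+}\Big),\qquad
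\Xi=\min\Big\{\kappa M,\Big(\frac H\epsilon\Big)^{d_s/(\alpha-d/p)_+}\Big\}.
\]
Here $H$ is the effective horizon, $\kappa$ measures coverage, and $M\le\infty$ bounds the density of the data. If $\beta\le0$ or $\Xi=\infty$, no finite sample suffices. The upper bound is attained in polynomial time by a variant of fitted Q-iteration whose iterates are sparse deep ReLU networks. In the setting of the earlier theorem, it lowers the exponents of $\kappa$, $H$ and $1/\epsilon$ simultaneously.
\end{abstract}

\section{Introduction}
Offline RL is used when past experience is available and new experiments are not. Its two basic tasks are off-policy evaluation (OPE), which estimates the value of a given policy, and off-policy learning (OPL), which looks for a near-optimal one. On continuous domains both tasks call for function approximation. \citet{NT} analyzed fitted Q-iteration (FQI) with deep ReLU networks under \emph{Besov dynamic closure}, a condition that lets the smoothness of the Markov decision process (MDP) vary from place to place. They obtained the OPL sample complexity $\tilde O(\kappa^{1+d/\alpha}H^{4+4d/\alpha}\epsilon^{-2-2d/\alpha})$. Later work reduced the exponent of $1/\epsilon$ to that of nonparametric regression \citep{Ji,Lee}.

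Three restrictions of that theorem are not addressed by a better exponent. First, its concentrability assumption includes every deterministic policy, which forces the action space to be finite. Second, its smoothness condition implies $\alpha>d/p$, so all Bellman updates are continuous. Third, each iteration must solve a nonconvex problem under a sparsity constraint. This leads to our question:
\begin{center}\it
For which Besov spaces is offline RL with continuous actions possible, how many samples does it take, and can a polynomial-time algorithm attain that number?
\end{center}

\paragraph{Our contributions.} Table~\ref{tab} gives an overview.
\begin{itemize}
\item We prove an upper bound for OPE and OPL, with finite or continuous actions, for every $\alpha>d_a/p$ (Theorem~\ref{thm:up}). A bound on the data density is needed only if $\alpha\le d/p$. The algorithm uses no optimization oracle. It needs to know $\alpha,p,\kappa,M$ only through a polynomial degree and a logarithmic tree depth.
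\item We prove a lower bound for OPL (Theorem~\ref{thm:low}). Up to logarithms it matches the upper bound in $\epsilon$, $\kappa$ and $M$, and also in $H$ once $\epsilon$ is polynomially small in $1/H$. With continuous actions, learning is impossible for every $(\alpha,p,M)$ that Theorem~\ref{thm:up} excludes.
\item The rate shows two effects that the regression exponent does not predict. Maximization over actions lowers the usable smoothness from $\alpha$ to $\alpha-d_a/p$. Below a smoothness threshold, the cost of poor coverage becomes superlinear in $\kappa$.
\end{itemize}

\begin{table}[t]\centering
\caption{OPL guarantees for values in $[0,1]$, without logarithmic factors. Here $\beta=\alpha-d_a/p$, and $\bar d$ is $d_s$ for finite actions and $d$ for continuous actions. The second row is the one-stage case with spline or wavelet classes and smoothness $\beta$ in the state. Our rows are minimax optimal for $\epsilon\le H^{-2(\lfloor\alpha\rfloor+2)}$. For larger $\epsilon$, our upper bound has an extra factor of at most $H^2$.}\label{tab}
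\medskip\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{\begin{tabular}{lllll}\hline
Work & Actions & Regularity & Sample complexity & Fitting\\\hline
\citet{NT} & at most $\kappa$ & $\alpha>d/\min\{p,2\}$ & $(\kappa H^4\epsilon^{-2})^{1+d/\alpha}$ & oracle\\
\citet{Lee} & finite & $\beta>d_s/p$ & $(\kappa H^4\epsilon^{-2})^{1+d_s/(2\beta)}$ & least squares\\\hline
This work & finite or continuous & $\beta>\bar d/p$ & $\kappa H\epsilon^{-2}(H/\epsilon)^{\bar d/\beta}$ & linear programs\\
This work & finite or continuous & $0<\beta\le\bar d/p$, $\Xi=\kappa M<\infty$ & $\kappa H\epsilon^{-2}(H/\epsilon)^{\bar d/\beta}(\kappa M)^{\bar d/(p\beta)-1}$ & linear programs\\
This work & continuous & $d_s/p<\beta\le d/p$, $\Xi<\kappa M$ & $\kappa H\epsilon^{-2}(H/\epsilon)^{d_a/(\alpha-d/p)}$ & linear programs\\\hline
\end{tabular}}
\end{table}

\paragraph{Problem scope.} Our algorithm is not least-squares FQI. It computes network weights directly and returns a time-dependent policy. We claim optimality only for OPL.

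\paragraph{Notations.} We write $x_+=\max\{x,0\}$, and $[x]$ for $x$ clipped to $[0,1]$. The constants $c,C>0$ may change from line to line. They depend only on the dimensions, the Besov parameters and radius, the action set, and the degree $\ell$ of Section~\ref{sec:alg}. Constants written $C_*$ depend only on $d$ and $\ell$.

\section{Related Work}
\paragraph{Offline RL with tabular and general representations.} With values in $[0,1]$, the tabular sample complexity is linear in $H$ \citep{Azar,Li}. For general Bellman-complete classes, \citet{Xi} show that every offline learner needs a factor $H^2$ and that last-iterate FQI needs $H^4$. We recover the tabular factor $H$, multiplied by an effective number of states. This is possible because Besov closure also makes the variance of the Bellman target regular.

\paragraph{Offline RL with non-linear function approximation.} Building on \citet{MS}, \citet{Fan} analyzed neural FQI for H\"older MDPs with finite actions. The Besov closure condition is due to \citet{NT}, whose main theorem we improve. \citet{Ji} obtain the regression rate for OPE on manifolds when $\alpha\ge d/p+1$, and \citet{Lee} treat finite actions above the embedding threshold. For OPE, \citet{Wang} obtain the root-$n$ rate with finite actions, sufficient H\"older smoothness, and densities bounded above and below. Our OPE bound does not improve on theirs in that setting.

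\paragraph{Offline RL with continuous actions.} \citet{Antos} combine state concentrability with a behavior density bounded from below, and our coverage assumption is of their type. \citet{Hau} study FQI with continuous actions under a smoothed coverage condition and give minimax rates. \citet{Lin} treat function-valued actions. We have not made a theorem-by-theorem comparison with \citet{Hau}. We claim no priority for the observation that concentrability fails for deterministic policies, or for the exponent of $\epsilon$ in the H\"older case $p=\infty$. Our subject is $p<\infty$ and the joint dependence on $\kappa$, $M$ and $H$. For bandits without a state, \citet{Singh} showed that Besov smoothness acts like H\"older smoothness $\alpha-d_a/p$.

\paragraph{Ideas that we borrow.} Adaptive piecewise polynomial approximation goes back to \citet{BS}. Selecting the coarsest fit that passes multiscale tests follows \citet{Lepski} and \citet{DK}. \citet{Amortila} showed that disregarding errors below the approximation level prevents covariate shift from amplifying them. Our grouping of samples adapts the outlier removal of \citet{DV}. The outer loop uses variance reduction \citep{Sidford,Wainwright}, a total variance bound \citep{Azar}, and the reverse-order policy of \citet{SL}.

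\section{Preliminaries}
The MDP has state space $\cS=[0,1]^{d_s}$, action space $\cA\subseteq[0,1]^{d_a}$, transition kernel $P$, initial law $\rho$ and discount $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have mean $\bar r(s,a)$. Let $d_s,d_a\ge1$, $d=d_s+d_a$, $\cX=\cS\times\cA$ and $H=(1-\gamma)^{-1}$. We treat two cases together:
\begin{itemize}
\item \emph{continuous actions}: $\cA=[0,1]^{d_a}$, and we set $k=d_a$;
\item \emph{finite actions}: $\cA$ is a fixed finite set of at least two points, and we set $k=0$.
\end{itemize}
Let $\lambda$ be the uniform probability measure on $\cA$, and put
\[
\bar d=d_s+k,\qquad\beta=\alpha-d_a/p,\qquad\alpha_0=\alpha-d/p=\beta-d_s/p .
\]
Policies are Markov and may be randomized and time-dependent. The value of $\pi$ from $\rho$ is $V^\pi$, and $V^*=\sup_\pi V^\pi$. As in \citet{NT}, all action values lie in $[0,1]$. As is customary, suprema over actions are taken to be measurable and to have measurable near-maximizers.

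\paragraph{Offline regime.} We observe $n$ independent transitions $(x_i,r_i,s_i')$, where $x_i=(s_i,a_i)$ has an unknown law $\mu$.

\paragraph{For OPE Task.} A stationary policy $\pi$ and the law $\rho$ are given, and $\subopt(\hat V)=|\hat V-V^\pi|$. We put $V_f(s)=\int f(s,a)\,\pi(da|s)$ and $Q^\circ=Q^\pi$.

\paragraph{For OPL Task.} Here $\subopt(\hat\pi)=V^*-V^{\hat\pi}$. We put $V_f(s)=\sup_{a\in\cA}f(s,a)$ and $Q^\circ=Q^*$.

\medskip\noindent In either task, $Q^\circ$ is the fixed point of the Bellman operator $Tf=\bar r+\gamma PV_f$.

\subsection{Deep ReLU Networks as Function Approximation}
The class $\fnn(L,m,S,B)$ consists of the ReLU networks $f$ of depth $L$ and width $m$ that have at most $S$ nonzero parameters, each of magnitude at most $B$, and satisfy $|f|\le1$ on $[0,1]^d$.

\subsection{Besov Spaces}
For $g$ on $[0,1]^d$, let $\omega_i(g,t)_p=\sup_{\|y\|\le t}\|\Delta^i_yg\|_p$. Here $\Delta_y^i$ is the $i$-th difference with step $y$, set to zero where it would leave the cube. For $p,q\in[1,\infty]$, the seminorm $|g|_{B^\alpha_{p,q}}$ is the $L^q(dt/t)$ norm of $t^{-\alpha}\omega_{\lfloor\alpha\rfloor+1}(g,t)_p$. Fix $R\ge1$ and let
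\[
\bar B=\{g:[0,1]^d\to[-1,1]\ :\ |g|_{B^\alpha_{p,q}}\le R\}.
\]
Point values matter in control, so we fix representatives. Members of $\bar B$ are continuous in $a$ for each $s$, and jointly continuous if $\alpha>d/p$. The set $\bar B$ is convex and symmetric, and it contains the unit ball used by \citet{NT}.

\section{Fitted Q-Iteration with Multiscale Tests}\label{sec:alg}
The inputs are $\epsilon,\delta\in(0,1)$, a degree $\ell$ and a depth $J$. Set
\begin{gather*}
\iota=J+\log\frac1\delta,\qquad \tau=\frac{\epsilon}{H\iota^7},\qquad \varsigma=\epsilon^{1/(\ell+2)},\qquad
\theta_0=\frac{\tau}{\varsigma+1/H},\qquad\theta_1=\frac\tau\varsigma,\\
K=\Big\lceil H\log\frac{16}\epsilon\Big\rceil,\qquad E=\Big\lceil\log\frac2\epsilon\Big\rceil+1,\qquad
b=\frac{n}{E(1/\theta_0+K/\theta_1)},\qquad n_i=\lfloor b/\theta_i\rfloor .
\end{gather*}
Conditional means will be resolved to accuracy $\tau$, and conditional variances to accuracy $\varsigma$.

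\paragraph{Cells.} Draw one number $u$ uniformly from $[0,2^{-J-1}]$. For $0\le j\le J$, cut $[0,1]$ at the points $i2^{-j}+u$ with $0<i<2^j$, assigning each cut point to the interval on its right. Products of these intervals are \emph{boxes of level $j$}. They are nested, and their sides lie in $[2^{-j-1},2^{-j+1}]$. A state box $U\subseteq\cS$ of level $j$ has \emph{weight} $w_U=2^{jk}$, and $w(\cB)$ denotes the total weight of a family $\cB$. A \emph{cell above $U$} is a box $I=U\times W$ of the same level with $W\cap\cA\neq\emptyset$.

A \emph{polynomial} always has degree at most $\ell$ in each variable. Let $\phi_I$ be the vector of the $d_\ell=(\ell+1)^d$ monomials in the affine coordinates that map $I$ to the unit cube, divided by $\sqrt{d_\ell}$. Thus $\|\phi_I\|_2\le1$ on $I$.

\paragraph{The regression $\Fit(\theta)$.} Take a batch of pairs $(x_i,y_i)$. In each cell $I$, Lemma~\ref{lem:bal} uses the covariates alone to split $\{i:x_i\in I\}$ into at most $\log_2n+2$ \emph{groups} $G$ such that
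\[
\phi_I(x_i)^\top\Sigma_G^{-1}\phi_I(x_i)\le\Lambda:=4d_\ell\log(1+n^2)\quad(i\in G),\qquad
\Sigma_G=\frac{\mathrm{Id}}{n^2}+\frac1{|G|}\sum_{i\in G}\phi_I(x_i)\phi_I(x_i)^\top .
\]
Factor $\Sigma_G=A_GA_G^\top$ and put $\psi_G=\Lambda^{-1/2}A_G^{-1}\phi_I$, so that $\|\psi_G(x_i)\|_2\le1$ for $i\in G$. Pair off the indices of $G$ in increasing order, leaving out at most one, and let $\PS(G)=\sum_{\text{pairs}}(y_i-y_{i'})^2$.

A polynomial $h=\langle\mathbf c,\phi_I\rangle$ is \emph{accepted on $I$} if $\|\mathbf c\|_\infty\le C_1$ and
\begin{equation}\label{eq:test}
\Big\|\sum_{i\in G}\psi_G(x_i)\big(y_i-h(x_i)\big)\Big\|_\infty\le\tol(G):=C_1\Big(\tau|G|+\theta\,\PS(G)+\frac\iota\theta\Big)
\end{equation}
for every group $G$ of every cell $I'\subseteq I$ of level at most $J$. The constant $C_1\ge1$ depends only on $d$ and $\ell$. Finding an accepted polynomial is a linear program in $d_\ell$ variables.

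Start from $U=\cS$. If every cell above $U$ has an accepted polynomial, keep these polynomials, using zero on empty cells. Otherwise recurse on the children of $U$. The output is the resulting piecewise polynomial $\hat g$, or zero if a box of level $J$ fails.

\paragraph{The conversion $\Net$.} Let $Q$ equal $[h_I]$ on each cell $I$ above a partition of $\cS$ into state boxes, where $h_I$ is a polynomial bounded by $C_*$ on $I$. Let $\tilde h_I$ be a network within $\tau/4$ of $h_I$ on $I$ (Lemma~\ref{lem:yar}). Put $\zeta=\delta2^{-J}n^{-3}$ and $\chi_U(s)=[\mathrm{dist}_\infty(s,\cS\setminus U)/\zeta]$, the distance to the empty set being infinite. Define $\chi_W$ in the same way on $[0,1]^{d_a}$. Then
\[
\Net(Q)=\sum_{I=U\times W}\min\{\chi_U,\chi_W,(\tilde h_I)_+\}.
\]
For $f=\Net(Q)$, let $\pi_f(s)$ maximize $f(s,\cdot)$ over a finite \emph{search set}. For finite actions this set is $\cA$. For continuous actions, take each cell $U\times W$ with $s\in U$, divide $W$ into $\lceil C_*/\tau\rceil^{k}$ congruent boxes, and use their centers. Put $\tilde V_f(s)=f(s,\pi_f(s))$ for OPL and $\tilde V_f=V_f$ for OPE.

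\begin{algorithm}[h]
\caption{Variance-reduced FQI with multiscale tests}\label{alg}
\begin{algorithmic}[1]
\For{$e=1,\dots,E$}
\State Let $f_0=0$ if $e=1$. Otherwise let $f_0$ be the network $f_K$ of the previous epoch.
\State $\hat g_0\gets\Fit(\theta_0)$ on $n_0$ unused transitions, with $y=r+\gamma\tilde V_{f_0}(s')$.
\For{$t=1,\dots,K$}
\State $\hat g_t\gets\Fit(\theta_1)$ on $n_1$ unused transitions, with $y=\gamma(\tilde V_{f_{t-1}}-\tilde V_{f_0})(s')$.
\State $Q_t\gets[\hat g_0+\hat g_t]$, on the common refinement of the two partitions, and $f_t\gets\Net(Q_t)$.
\EndFor
\EndFor
\State \textbf{OPE:} return $\hat V=\int V_{f_K}\,d\rho$.
\State \textbf{OPL:} return the policy $\hat\pi$ that plays $\pi_{f_{K-i}}$ at each time $0\le i<K$, and $\pi_{f_1}$ afterwards.
\end{algorithmic}
\end{algorithm}

\section{Main Result}
Call a state distribution \emph{admissible} if it is the law of $s_t$ for some $t\ge0$ and some policy started from $\rho$. For OPE, only the target policy is considered.

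\begin{assumption}[Coverage]\label{as:cov}
Every admissible $\nu$ satisfies $\nu\otimes\lambda\le\kappa\mu$. Also $\mu\le M(\mathrm{Leb}\otimes\lambda)$ for some $M\in[1,\infty]$, where $M=\infty$ imposes no condition.
\end{assumption}

\citet{NT} require $\kappa\mu$ to dominate every reachable state-action law, including those of the time-dependent policies in their error propagation. Applied to $\rho\otimes\delta_a$, this gives $\mu(\cS\times\{a\})\ge1/\kappa$ for all $a$, and hence $|\cA|\le\kappa$. Assumption~\ref{as:cov} with $M=\infty$ keeps only the laws whose last action is uniform. It holds with $\kappa=\kappa_1\kappa_2$ if the state concentrability is $\kappa_1$ and the behavior density is at least $1/\kappa_2$.

\begin{assumption}[Besov dynamic closure, \citealp{NT}]\label{as:clo}
For each $f\in\fnn(L,m,S,B)$, the function $Tf$ is the restriction to $\cX$ of a member of $\bar B$.
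\end{assumption}

For $\beta>0$ and $x\in(0,1)$, define the \emph{effective size} $N_*(x)$ by
\[
\Xi(x)=\begin{cases}\min\{\kappa M,\ x^{-d_s/\alpha_0}\},&\alpha_0>0,\\ \kappa M,&\alpha_0\le0,\end{cases}
\qquad N_*(x)=x^{-\bar d/\beta}\,\Xi(x)^{(\frac{\bar d}{p\beta}-1)_+}.
\]

\begin{thm}\label{thm:up}
Let $p,q\in[1,\infty]$, $\alpha>d_a/p$ and $\ell\ge\lfloor\alpha\rfloor$. Suppose that $\alpha>d/p$ or $M<\infty$. There is a constant $C_0$ with the following property. Let $J\ge C_0\log(2n\,\Xi(\epsilon/H))$ and
\begin{equation}\label{eq:n}
n\ge\iota^{C_0}\,\kappa\,\Gamma\,N_*(\epsilon/H),\qquad\text{where }\ \Gamma=\frac H{\epsilon^2}\big(1+H^2\epsilon^{1/(\ell+2)}\big).
\end{equation}
Put $N=n/(\kappa\Gamma)$. Let Assumption~\ref{as:cov} hold, and let Assumption~\ref{as:clo} hold with
\[
L=\lceil C_0\iota\rceil,\qquad m=S=\lceil N\rceil,\qquad B=C_0 .
\]
Then, in either task, with probability at least $1-\delta$ all iterates of Algorithm~\ref{alg} lie in $\fnn(L,m,S,B)$ and $\subopt\le\epsilon$. On this event the regressions take $O(n\iota^2)$ arithmetic operations in total, and the whole OPL algorithm takes $\tilde O(nN(H/\epsilon)^k)$.
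\end{thm}

The choice $J=\lceil\log^2n\rceil$ is valid once $n\ge C$, provided that $\alpha>d/p$ or $M\le n$.

\begin{thm}\label{thm:low}
Let $p,q\in[1,\infty]$ and $\alpha>0$. There are constants $c,C,\epsilon_0>0$ with the following property. Let $\gamma\ge1/2$, $\epsilon\le\epsilon_0$, $\kappa\ge C$ and $M\in[C,\infty]$. Suppose that one of these holds:
\begin{enumerate}
\item[(a)] $\beta>0$, $\Xi(\epsilon/H)<\infty$, and $n\le c\,\kappa H\epsilon^{-2}N_*(\epsilon/H)$;
\item[(b)] the actions are continuous, $n$ is arbitrary, and either $\alpha\le d_a/p$, or $\alpha\le d/p$ and $M=\infty$.
\end{enumerate}
Then every OPL algorithm has $\subopt>\epsilon$ with probability at least $1/8$ on some instance that satisfies Assumption~\ref{as:cov}, and Assumption~\ref{as:clo} for all architectures. In this instance, $\mu$ is the discounted occupancy of a stationary behavior policy.
\end{thm}

The hard instances satisfy $\|Tf\|_\infty\le1$ and $|Tf|_{B^\alpha_{p,q}}\le1$. They therefore have radius at most $2$ in the norm $\|\cdot\|_p+|\cdot|_{B^\alpha_{p,q}}$ of \citet{NT}. Taking $\ell=\lfloor\alpha\rfloor$ and evaluating $N_*$ gives the following summary.

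\begin{prop}[Simplified version of Theorems~\ref{thm:up} and \ref{thm:low}]
Let the actions be continuous, $\gamma\ge1/2$, $\kappa,M\ge C$ and $\epsilon\le\min\{\epsilon_0,H^{-2(\lfloor\alpha\rfloor+2)}\}$. The minimax sample complexity of OPL at a fixed failure probability below $1/8$ is $\tilde\Theta(\kappa H\epsilon^{-2}N_*)$, where
\[
N_*=\begin{cases}
(H/\epsilon)^{d/\beta},&\alpha\ge(d+d_a)/p,\\
\min\big\{(\kappa M)^{\frac d{p\beta}-1}(H/\epsilon)^{d/\beta},\ (H/\epsilon)^{d_a/(\alpha-d/p)}\big\},&d/p<\alpha<(d+d_a)/p,\\
(\kappa M)^{\frac d{p\beta}-1}(H/\epsilon)^{d/\beta},&d_a/p<\alpha\le d/p,\\
\infty,&\alpha\le d_a/p.
\end{cases}
\]
\end{prop}

\paragraph{Comparison with the earlier theorem.} Under the hypotheses of \citet{NT}, the action set is finite and $\alpha>d/p$. Then $\beta>d_s/p$ and $d_s/\beta\le d/\alpha$, so $N_*(\epsilon/H)\le(H/\epsilon)^{d/\alpha}$. Theorem~\ref{thm:up} gives $\tilde O(\kappa H^{3+d/\alpha}\epsilon^{-2-d/\alpha})$ for every $\epsilon$, which lowers all three exponents of their OPL bound. It improves their OPE bound whenever $\epsilon\le H^{-(\ell+2)}$.

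With continuous actions and $p<\infty$, the regression exponent $2+d/\alpha$ is unattainable. Even the slower exponent $2+2d/\alpha$ can be unattainable. For $d_s=d_a=p=1$, $\alpha=9/4$ and $M=\infty$, it is less than $4$, while the minimax exponent is $6$.

\paragraph{On the role of deep ReLU networks.} Sparsity lets a network spend its parameters where the Bellman update is irregular. Logarithmic depth lets it compute each polynomial piece accurately. At the sample size \eqref{eq:n}, our networks have $\tilde O(N_*)$ nonzero weights, all bounded by a constant.

\section{Technical Review}
A greedy policy can exploit an error at a single action. The relevant regression loss is therefore $\int\sup_a|\hat g-g|\,d\nu$, for all admissible $\nu$ at once. In this mixed norm, a Besov function has smoothness $\beta$. A state box of level $j$ costs $2^{jk}$, because only a fraction $2^{-jk}$ of its guaranteed samples falls in a given action cell. The effective size $N_*$ bounds the total cost of the boxes that must be split.

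When $\alpha\le d/p$, no polynomial approximation is uniformly accurate. We separate the error into a part of size $\tau$ and a remainder whose Lebesgue integral is of order $\tau/(\kappa M)$. The terms $\tau|G|$ and $\iota/\theta$ of \eqref{eq:test} absorb these two parts. Only the excess of the error over its tolerated level is multiplied by $\kappa$.

Summing the errors of the cells above a state box would lose another factor $2^{jk}$. To avoid this, we apply the grouping lemma a second time, to the unknown measure $\nu$. It splits the box into $O(\log n)$ sets, and on each of them every polynomial is controlled pointwise by its average. The same sets serve all action cells, so the sum becomes a maximum.

Finally, the class of networks is closed, up to size, under maxima and approximate squares. Assumption~\ref{as:clo} thus supplies Besov bounds on the second moments of the responses. The total variance argument can then be applied although the data need not contain any state twice.

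\section{Conclusion and Discussion}
We determined when offline policy learning with continuous actions is possible under Besov dynamic closure, and found its minimax sample complexity at small $\epsilon$ up to logarithms. The rate is attained in polynomial time. Two directions remain open.

\paragraph{The horizon at moderate accuracy.} Our bounds differ by the factor $1+H^2\epsilon^{1/(\ell+2)}$. We do not know the exact dependence on $H$ when this factor is large.

\paragraph{Evaluation and partial coverage.} We give no lower bound for OPE, and we expect faster rates there. For OPL, our algorithm needs coverage of the states reached by all policies. Coverage of a single policy would require some form of pessimism.

\appendix
\section{Proof of Theorem~\ref{thm:up}}
There are four steps: approximation in a mixed norm, a deviation analysis of one regression, the conversion to networks, and the propagation of errors.

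We begin with some consequences of the choice of parameters. Taking $C_0$ large makes $\iota$ and $n$ exceed any given constant. By \eqref{eq:n} and $\beta+1\le\ell+2$,
\begin{equation}\label{eq:par}
\kappa\le n,\qquad \frac1n\le\tau\le\epsilon\le\varsigma^{\beta+1}\le\varsigma,\qquad \theta_0\le\theta_1=\frac\tau\varsigma\le\frac1{H\iota^7},\qquad\theta_0\le H\tau=\frac{\epsilon}{\iota^7}.
\end{equation}
The definitions give
\[
\frac{b\tau}\kappa=\frac{N(1+H^2\varsigma)}{\iota^{14}E\,(1+H(K+1)\varsigma)}\in[c\iota^{-16}N,\ \iota^{-14}N].
\]
In particular $b\ge1$ and $n_i\theta_i\in[b/2,b]$. Also $N_*(\tau)\le\iota^CN_*(\epsilon/H)$ and $\Xi(\tau)\le n^C\,\Xi(\epsilon/H)$. Hence, for any prescribed constant $C'$, we can choose $C_0$ so that every call of $\Fit(\theta)$, with its batch size $n'$, satisfies
\begin{equation}\label{eq:Nbar}
\iota^{C'}N_*(\tau)\le\bar N:=\frac{n'\theta\tau}{\kappa}\le\iota^{-14}N,\qquad J\ge C'\log(2n\,\Xi(\tau)).
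\end{equation}

We use freely that all norms on the space of polynomials are equivalent. For both kinds of action space, there are at most $Cw_U$ cells $U\times W$ above $U$. Each of them satisfies, for every polynomial $h$ in $a$,
\begin{equation}\label{eq:cell}
\frac c{w_U}\le\lambda(W)\le\frac{2^k}{w_U},\qquad\sup_{W\cap\cA}|h|\le\frac C{\lambda(W)}\int_W|h|\,d\lambda .
\end{equation}
Steps 1 and 2 hold for every value of the shift $u$.

\subsubsection*{Step 1: Approximation in a mixed norm}
\begin{lem}\label{lem:app}
Let $g\in4\bar B$ and $x\in(0,1)$. There are an integer $1\le j_x\le C\log(2\Xi(x)/x)$, a family $\cB$ of state boxes of level less than $j_x$, and a function $z:\cS\to[0,C_*]$ such that:
\begin{enumerate}
\item[(a)] either $z\equiv0$, or $\kappa M=\Xi(x)$ and $\kappa M\int z\,ds\le x$;
\item[(b)] on each cell $I$ above a box $U\notin\cB$, some polynomial $h_I$ has $|h_I|\le C_*$ and $|g-h_I|(s,a)\le2x+z(s)$;
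\item[(c)] $w(\cB)\le Cj_x^CN_*(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Continue the partitions beyond level $J$ by bisection. In this proof, suprema over $a$ run over $[0,1]^{d_a}$. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials on the boxes of level $j$ in $[0,1]^d$. On a box $I$ its kernel is bounded by $C_*/\mathrm{Leb}(I)$, so its norm on $L^p$ and on $L^\infty$ is at most $C_*$. Monotonicity of the modulus gives $\omega_{\lfloor\alpha\rfloor+1}(g,t)_p\le Ct^\alpha$. Lemma~\ref{lem:whit} then yields $\|g-\Pi_jg\|_p\le C2^{-j\alpha}$.

Put $g_l=\Pi_{l+1}g-\Pi_lg$. With $I$ ranging over the boxes of level $l+1$,
\begin{equation}\label{eq:lp}
\big\|\big(\sup\nolimits_I|g_l|\big)_I\big\|_{\ell^p}\le C2^{ld/p}\|g_l\|_p\le C2^{-l\alpha_0}.
\end{equation}
State boxes of that level have volume at most $2^{-ld_s}$, so $\|\sup_a|g_l|\|_{L^p(\cS)}\le C2^{-l\beta}$. Almost everywhere, $|g-\Pi_jg|(s,a)\le\sum_{l\ge j}\sup_{a'}|g_l(s,a')|$. For almost every $s$ this extends to all $a$, because the left side is continuous in $a$ on each box. Thus $e_j(s)=\sup_a|g-\Pi_jg|(s,a)$ satisfies
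\[
\|e_j\|_{L^p(\cS)}\le C2^{-j\beta}.
\]
If $\alpha_0>0$, then \eqref{eq:lp} and joint continuity also give $e_j\le C2^{-j\alpha_0}$ everywhere.

Let $j_x$ be the least integer with $2^{j_x\beta}\ge C''\,\Xi(x)^{1/p}/x$, for a large constant $C''$. Put $z=(e_{j_x}-x)_+$. Suppose first that $p=\infty$, or that $\alpha_0>0$ and $\Xi(x)=x^{-d_s/\alpha_0}$. Then $\Xi(x)^{1/p}/x=x^{-\beta/\alpha_0}$, so $e_{j_x}\le x$ and $z\equiv0$. Otherwise $\Xi(x)=\kappa M$ and $\int z\le x^{1-p}\|e_{j_x}\|_p^p\le x/(\kappa M)$. This proves (a).

Put a state box $U$ of level $j<j_x$ in $\cB$ if $|\Pi_{j_x}g-\Pi_jg|>x$ somewhere on $U\times[0,1]^{d_a}$. For a cell of level $j$, take $h_I=\Pi_{\min\{j,j_x\}}g$. This proves (b).

If $p=\infty$, then $w(\cB)\le C2^{j_x\bar d}\le Cx^{-\bar d/\beta}$. Let $p<\infty$. By \eqref{eq:lp} and the inequalities of Minkowski and Markov, $\cB$ has at most $x^{-p}(C\sum_{j\le l<j_x}2^{-l\alpha_0})^p$ boxes of level $j$. It also has at most $2^{jd_s}$ of them. Since $k-p\alpha_0=\bar d-p\beta$, their total weight is at most
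\[
Cj_x^p\max_{0\le l\le j_x}\min\big\{2^{l\bar d},\ x^{-p}2^{l(\bar d-p\beta)}\big\}.
\]
If $\bar d\le p\beta$, the minimum is at most $x^{-\bar d/\beta}$: use the first entry when $2^l\le x^{-1/\beta}$, and the second otherwise. If $\bar d>p\beta$, the second entry is largest at $l=j_x$, where it is at most $Cx^{-\bar d/\beta}\Xi(x)^{\bar d/(p\beta)-1}$. Summing over $j$ proves (c).
\end{proof}

\subsubsection*{Step 2: A deviation analysis}
\begin{prop}\label{prop:fit}
Run $\Fit(\theta)$ on $n'\le n$ independent copies of $(x,y)$, where $x\sim\mu$, $|y|\le2$, $\theta\le\tau/\varsigma$, and \eqref{eq:Nbar} holds. Suppose that some random variable $y^0$ and some $g,g^\sharp\in4\bar B$ satisfy, for all $x\in\cX$,
\[
|y-y^0|\le\tau,\qquad\E[y^0|x]=g(x),\qquad\E[(y^0)^2|x]\le g^\sharp(x).
\]
Put $v=g^\sharp-g^2\ge0$. With probability at least $1-\delta/(2n)$, the output partition $\cP$ has $w(\cP)\le C\iota\bar N$, and there is a function $Z\ge0$ with
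\[
|\hat g-g|(s,a)\le C\iota^2\theta\,v(s,a)+Z(s)\ \text{ on }\cX,\qquad\int Z\,d\nu\le C\iota^6\tau\ \text{ for all admissible }\nu .
\]
\end{prop}

\begin{proof}
\textbf{Step 2.a: The exceptional boxes.}
Apply Lemma~\ref{lem:app} to $(g,\tau)$, $(g,\varsigma)$ and $(g^\sharp,\varsigma)$. Call the results $(\cB_i,z_i)$ for $i=1,2,3$, and put $z=z_1+\theta(z_2+z_3)$. Either $z\equiv0$, or $\kappa M\le\Xi(\tau)$ and $\kappa M\int z\le3\tau$. In both cases, Assumption~\ref{as:cov} gives $\int z\,d\nu\le3\tau$ for admissible $\nu$.

Let $j'=\lceil\log_2(1/\varsigma)\rceil$. Let $\cB_4$ consist of the state boxes of level less than $j'$, together with those whose ancestor $j'$ levels up lies in $\cB_2\cup\cB_3$. By \eqref{eq:Nbar}, all boxes of $\cB_1\cup\cB_4$ have level less than $J$. Since $\tau\le\varsigma^{\beta+1}$ and $\Xi(\varsigma)\le\Xi(\tau)$,
\[
w(\cB_4)\le C\iota^C\varsigma^{-\bar d}N_*(\varsigma)\le C\iota^CN_*(\tau).
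\]
Let $\cB_5$ consist of the state boxes of level at most $J$ with $n'\theta M\int_Uz\,ds>w_U$. It is empty if $z\equiv0$. On each level its weight is at most $n'\theta M\int z\le3\bar N$. It has no box of level $J$, because $C_*n\,\Xi(\tau)2^{-Jd_s}\le1$.

The family $\cB=\cB_1\cup\cB_4\cup\cB_5$ therefore has no box of level $J$, and $w(\cB)\le C\iota\bar N$.

Call a cell \emph{regular} if it lies above a box $U\notin\cB$ of level at most $J$. A polynomial bounded by $C_*$ on a cell oscillates by at most $C\varsigma$ on a subcell $j'$ levels down. So on a regular cell $I$ there are a polynomial $h_I$ and numbers $c_I,c_I^\sharp$, all bounded by $C_*$, with
\begin{equation}\label{eq:reg}
|g-h_I|\le2\tau+z,\qquad|g-c_I|\le C\varsigma+z_2,\qquad|g^\sharp-c_I^\sharp|\le C\varsigma+z_3 .
\end{equation}
Put $v_I=(c_I^\sharp-c_I^2)_+$. Since $\theta\varsigma\le\tau$, on $I\cap\cX$ we have
\begin{equation}\label{eq:vI}
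\theta|v-v_I|+\theta(g-c_I)^2\le C(\tau+z).
\end{equation}

\textbf{Step 2.b: Concentration.}
Let $\bar y_i$ and $\sigma_i^2$ be the mean and variance of $y_i$ given $x_i$. Then $|\bar y_i-g(x_i)|\le\tau$ and $\sigma_i^2\le2v(x_i)+2\tau^2$. Given the covariates, the groups are fixed, and $\PS(G)$ is a sum of independent variables in $[0,16]$. For any real $c'$, its conditional mean $\overline{\PS}(G)$ satisfies
\begin{equation}\label{eq:SS}
\sum_{i\in G}\sigma_i^2-4\le\overline{\PS}(G)\le\sum_{i\in G}\big(\sigma_i^2+2(\bar y_i-c')^2\big).
\end{equation}
There are at most $e^{C_*\iota}$ cells and groups. By Lemma~\ref{lem:bern} and a union bound, the following hold together with probability at least $1-\delta/(2n)$.
\begin{enumerate}
\item[(E1)] For every group, $\|\sum_{i\in G}\psi_G(x_i)(y_i-\bar y_i)\|_\infty\le\theta\sum_{i\in G}\sigma_i^2+C_*\iota/\theta$.
\item[(E2)] For every group, $\frac12\overline{\PS}(G)-C_*\iota\le\PS(G)\le2\overline{\PS}(G)+C_*\iota$.
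\item[(E3)] For every regular cell, $\sum_{x_i\in I}z(s_i)\le C_*\iota/\theta$.
\item[(E4)] For every cell $I$, every $t\ge0$ and every polynomial $\Delta$ bounded by $C$ on $I$,
\[
n'\int_I(|\Delta|-t)_+\,d\mu\le2\sum_{x_i\in I}(|\Delta(x_i)|-t)_++C\iota .
\]
\end{enumerate}
For (E3) we used $n'\int_Iz\,d\mu\le n'M\lambda(W)\int_Uz\le2^k/\theta$, which follows from $U\notin\cB_5$ and \eqref{eq:cell}; the case $z\equiv0$ is trivial. For (E4) we applied the lemma to a uniform $1/n$-net of the functions $(|\Delta|-t)_+$, which has size at most $(Cn)^{d_\ell+1}$. We now work on this event.

\textbf{Step 2.c: The size of the partition.}
Let $I$ be regular and let $G$ be a group of a cell $I'\subseteq I$. By \eqref{eq:reg}, (E1) and (E3),
\[
\Big\|\sum_{i\in G}\psi_G(x_i)(y_i-h_I(x_i))\Big\|_\infty\le3\tau|G|+\theta\sum_{i\in G}\sigma_i^2+C_*\iota/\theta .
\]
By \eqref{eq:SS} and (E2), $\sum_G\sigma_i^2\le2\PS(G)+C_*\iota$. So $h_I$ is accepted on $I$ once $C_1$ is large in terms of $d$ and $\ell$. Hence $\Fit$ splits only boxes of $\cB$, and it does not fail at level $J$.

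Refine $\cP$ to a partition $\cP'$ by splitting boxes of $\cB$ until none is left. Each member of $\cP$ or $\cP'$ is either $\cS$ or a child of a box of $\cB$. Therefore
\begin{equation}\label{eq:P}
\max\{w(\cP),w(\cP')\}\le1+2^{\bar d}w(\cB)\le C\iota\bar N .
\end{equation}

\textbf{Step 2.d: The error on one cell.}
Let $I$ be a cell above $U\in\cP'$. It is regular. On $I$, the difference $\Delta_I=\hat g-h_I$ is a polynomial bounded by $C$. Both $\hat g$ and $h_I$ satisfy \eqref{eq:test} for each group $G$ of $I$. Subtract the two tests and use \eqref{eq:bal}, noting that $\tol(G)/|G|\ge\tau\ge1/n$. This gives
\[
\max_{i\in G}|\Delta_I(x_i)|\le C\iota\,\tol(G)/|G| .
\]
By (E2), \eqref{eq:SS} with $c'=c_I$, \eqref{eq:vI} and (E3),
\[
\tol(G)\le C\big((\tau+\theta v_I)|G|+\iota/\theta\big).
\]
Take $t_I=C\iota(\tau+\theta v_I)$ with a large constant. Then $\sum_{i\in G}(|\Delta_I(x_i)|-t_I)_+\le C\iota^2/\theta$. Sum over the $O(\iota)$ groups of $I$, and apply (E4) and Assumption~\ref{as:cov}. For every admissible $\nu$,
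\begin{equation}\label{eq:hinge}
\int_I(|\Delta_I|-t_I)_+\,d(\nu\otimes\lambda)\le\frac{C\kappa\iota^3}{n'\theta}=\frac{C\iota^3\tau}{\bar N}.
\end{equation}

\textbf{Step 2.e: The supremum over actions.}
Define $Z(s)=\sup_{a\in\cA}(|\hat g-g|-C\iota^2\theta v)_+(s,a)$, with a large constant. This function is bounded by $C$ and does not depend on $\nu$.

Fix an admissible $\nu$ and a box $U\in\cP'$ with $\nu(U)>0$. Apply Lemma~\ref{lem:bal} to $\nu(\cdot\,|U)$ and the normalized monomials in $s$. This splits $U$ into $O(\iota)$ sets $F$ and a remainder of mass at most $\nu(U)/n$. For $s\in F$, every cell $I=U\times W$ and every $a\in W$, inequality \eqref{eq:bal} gives
\[
|\Delta_I(s,a)|\le\frac{C\iota}{\nu(F)}\int_F|\Delta_I(\tilde s,a)|\,\nu(d\tilde s)+\frac{C\iota}n .
\]
Average over $a\in W$ with respect to $\lambda$, and use \eqref{eq:cell} and \eqref{eq:hinge}:
\[
\sup_{a\in W\cap\cA}|\Delta_I(s,a)|\le C\iota\,t_I+\frac{C\iota^4\tau\,w_U}{\bar N\,\nu(F)} .
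\]
The last term is the same for all cells above $U$. By \eqref{eq:vI}, we have $\iota t_I\le C\iota^2(\theta v(s,a)+\tau+z(s))$ for each $a\in W\cap\cA$. Together with \eqref{eq:reg}, this shows that for $s\in F$,
\[
Z(s)\le C\iota^2(\tau+z(s))+\frac{C\iota^4\tau\,w_U}{\bar N\,\nu(F)} .
\]
Integrate, and sum over $F$ and $U$. By \eqref{eq:P},
\[
\int Z\,d\nu\le C\iota^2\tau+\frac{C\iota^5\tau\,w(\cP')}{\bar N}+\frac Cn\le C\iota^6\tau.\qedhere
\]
\end{proof}

\subsubsection*{Step 3: From polynomials to networks}
For $f,f':\cX\to[0,1]$, define the state function
\[
\dd(f,f')=2V_{\max\{f,f'\}}-V_f-V_{f'} .
\]
It equals $|V_f-V_{f'}|$ for OPL and $V_{|f-f'|}$ for OPE. In both tasks it obeys the triangle inequality, and
\begin{equation}\label{eq:d}
|V_f-V_{f'}|\le\dd(f,f')\le1,\qquad V_f^2\le V_{f^2},\qquad|V_{f^2}-V_{f'^2}|\le2\,\dd(f,f').
\end{equation}

\begin{lem}\label{lem:net}
With probability at least $1-\delta/2$ over $u$, every $f=\Net(Q)$ has the following properties.
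\begin{enumerate}
\item[(a)] $0\le f\le1$, and $\int\dd(f,Q)\,d\nu\le2\tau$ for all admissible $\nu$.
\item[(b)] $0\le V_f-\tilde V_f\le\tau$. For OPL, $V_f(s)\le Q(s,\pi_f(s))+\tau$ for all $s$.
\item[(c)] If $Q$ has partition $\cP$, then $f$ is a ReLU network of depth at most $C\iota$ with at most $C\iota\,w(\cP)$ nonzero parameters, each bounded by $C$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\cZ$ be the set of points with a coordinate within $\zeta$ of a cut point of level $J$. A fixed point lies in $\cZ$ with probability at most $d\,2^{J+2}\zeta=4d\delta n^{-3}$. Let $\mu_\cS$ be the state marginal of $\mu$. Put $\varrho=\mu_\cS\otimes\pi$ for OPE and $\varrho=\mu_\cS\otimes\lambda$ for OPL. By Markov's inequality, $\varrho(\cZ)\le n^{-2}$ with probability at least $1-\delta/2$. Assume this. Note that $\nu\le\kappa\mu_\cS$ for admissible $\nu$, and that $\kappa n^{-2}\le\tau$.

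On a cell $I=U\times W$ we have $f=\min\{\chi_U,\chi_W,[\tilde h_I]\}$. So $0\le f\le1$ and $f\le\min\{\chi_U,Q+\tau/4\}$, and $|f-Q|\le\tau/4$ off $\cZ$. This proves (a) and (b) for OPE.

For OPL, every search point $a'\in W$ has $\chi_W(a')=1$. With continuous actions, this holds because its distance to the boundary of $W$ is at least $c\tau2^{-J}\ge\zeta$. With finite actions, it holds because $\varrho(\cZ)<1/|\cA|$. For each $a\in W\cap\cA$, some search point $a'\in W$ has $|Q(s,a')-Q(s,a)|\le\tau/4$, by the choice of the mesh. Hence
\[
f(s,a')\ge\min\{\chi_U(s),\,Q(s,a)-\tau/2\}\ge f(s,a)-3\tau/4 .
\]
This gives (b). It also gives $|V_f-V_Q|\le\tau/2$ wherever $\chi_U(s)=1$. The other states have $\mu_\cS$-mass at most $n^{-2}$, which proves (a).

On the cube, $\chi_U$ and $\chi_W$ are clipped minima of at most $2d$ affine functions with slope $1/\zeta=2^{O(\iota)}$. Such a slope is produced by $O(\iota)$ layers with weights at most $2$, and so is the rescaling of $I$ to the unit cube. With Lemma~\ref{lem:yar}, each cell needs depth and size $O(\iota)$. There are at most $Cw(\cP)$ cells, which proves (c).
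\end{proof}

\subsubsection*{Step 4: Error propagation}
\textbf{Step 4.a: Applying the closure assumption.}
Fix $u$ in the event of Lemma~\ref{lem:net}. We argue by induction over the calls of $\Fit$, conditioning each time on the earlier batches. Suppose that the conclusion of Proposition~\ref{prop:fit} has held so far.

The weight of a common refinement is at most the sum of the two weights. By Lemma~\ref{lem:net}(c) and \eqref{eq:Nbar}, each iterate built so far has at most $C\iota^{-12}N$ parameters. Let $\sq$ be the network of Lemma~\ref{lem:yar} at accuracy $\tau$. After padding with identity layers, the functions $0$, $f_0$, $f_{t-1}$, $\max\{f_0,f_{t-1}\}$ and $\sq\circ f_0$ all lie in $\fnn(L,m,S,B)$. Their images under $T$ therefore lie in $\bar B$.

For $\hat g_0$, take $y^0=r+\gamma V_{f_0}(s')$. Since $(y^0)^2\le3r+\gamma V_{f_0}(s')^2$, Proposition~\ref{prop:fit} applies with
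\[
g=Tf_0,\qquad g^\sharp=2\,T0+T(\sq\circ f_0).
\]
For $\hat g_t$, take $y^0=\gamma(V_{f_{t-1}}-V_{f_0})(s')$. The proposition applies with
\[
g=Tf_{t-1}-Tf_0,\qquad g^\sharp=\gamma P\dd(f_{t-1},f_0)=2T\max\{f_0,f_{t-1}\}-Tf_0-Tf_{t-1}.
\]
In both cases, $|y-y^0|\le\tau$ by Lemma~\ref{lem:net}(b). There are at most $n$ calls, so they all succeed with conditional probability at least $1-\delta/2$. We work on this event.

\textbf{Step 4.b: Total variance.}
Let $v^\circ=3\bar r+\gamma PV_{(Q^\circ)^2}-(Q^\circ)^2$. It is nonnegative by the Bellman equation and Jensen's inequality. We claim that, from any initial law,
\begin{equation}\label{eq:tv}
\E\sum_{i\ge0}\gamma^iv^\circ(s_i,a_i)\le5
\end{equation}
under the target policy for OPE, and under every policy for OPL. The reward terms contribute at most $3$. After a shift of the time index, the other terms contribute at most
\[
\E\sum_{i\ge0}\gamma^i\big(V_{(Q^\circ)^2}(s_i)-Q^\circ(s_i,a_i)^2\big).
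\]
For OPE this is zero. For OPL it is at most $2\,\E\sum_i\gamma^i(V_{Q^*}(s_i)-Q^*(s_i,a_i))$, which telescopes to $2(\E V_{Q^*}(s_0)-\E\sum_i\gamma^i\bar r(s_i,a_i))\le2$. This proves \eqref{eq:tv}.

\textbf{Step 4.c: One epoch.}
Write $\dd_t=\dd(f_t,Q^\circ)$ and $\err_t=\sup_\nu\int\dd_t\,d\nu$, with the supremum over admissible $\nu$. Let $v_t,Z_t$ be the functions of Proposition~\ref{prop:fit} for $\hat g_t$. By \eqref{eq:d} and $|Tf_t-Q^\circ|\le\gamma P\dd_t$,
\[
v_0\le v^\circ+4P\dd_0+\tau,\qquad v_t\le P\dd_{t-1}+P\dd_0\quad(t\ge1).
\]
Since $0\le Tf_{t-1}\le1$, clipping does not increase the error. So $\cE_t=|Q_t-Tf_{t-1}|$ satisfies
\[
\cE_t\le C\iota^2(\theta_0v_0+\theta_1v_t)+Z_0+Z_t .
\]
Start a trajectory from an admissible law, and follow any policy for OPL or the target policy for OPE. Every $s_i$ then has an admissible law. By \eqref{eq:tv} and \eqref{eq:par}, for $1\le t\le K$ and $\iota$ large,
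\begin{align}
3H\tau+\E\sum_{i<t}\gamma^i\cE_{t-i}(s_i,a_i)
&\le C\iota^2\theta_0+CH\iota^6\tau+CH\iota^2\theta_1\max_{i<t}\err_i\notag\\
&\le\frac1{32}\Big(\epsilon+\max_{i<t}\err_i\Big).\label{eq:sum}
\end{align}

For OPE, let $\pi_t'=\pi$. For OPL, let $\pi'_t$ choose an action that maximizes $|Q_t-Q^*|(s,\cdot)$ up to $\tau$. In both cases,
\[
\dd_t(s)\le\dd(f_t,Q_t)(s)+\tau+\int(\cE_t+\gamma P\dd_{t-1})(s,a)\,\pi_t'(da|s).
\]
Unroll this along $\pi_t',\dots,\pi_1'$. Lemma~\ref{lem:net}(a) and \eqref{eq:sum} give
\[
\err_t\le\gamma^t\err_0+\frac1{32}\Big(\epsilon+\max_{i<t}\err_i\Big).
\]
By induction, $\err_t\le2\err_0+\epsilon$ for all $t\le K$. Since $\gamma^K\le\epsilon/16$ and $\err_0\le1$,
\begin{equation}\label{eq:epoch}
\err_K\le\epsilon/8+\err_0/16 .
\end{equation}

\textbf{Step 4.d: The output.}
By \eqref{eq:epoch}, the last epoch starts with $\err_0\le16^{-(E-1)}+2\epsilon/15\le\epsilon$. In that epoch, $\max_t\err_t\le3\epsilon$ and $\err_K\le3\epsilon/16$. Since $\rho$ is admissible, this proves the OPE claim.

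For OPL, Lemma~\ref{lem:net}(b) gives
\[
V_{f_t}(s)\le(\bar r+\gamma PV_{f_{t-1}}+\cE_t)(s,\pi_{f_t}(s))+\tau .
\]
Unroll this from $\rho$ along $\hat\pi$. Rewards are nonnegative, so \eqref{eq:sum} yields $\int V_{f_K}\,d\rho\le V^{\hat\pi}+\gamma^K+\epsilon/8$. Also $V^*\le\int V_{f_K}\,d\rho+\err_K$. Hence $V^*-V^{\hat\pi}\le3\epsilon/8$.

\textbf{Step 4.e: Running time.}
We count operations on real numbers, including square roots. A sample lies in $J+1$ cells. Grouping costs $O(\log n)$ per sample and cell, by Lemma~\ref{lem:bal}. Each group contributes $2d_\ell$ constraints to at most $J+1$ linear programs. A linear program in fixed dimension is solved in time linear in its number of constraints \citep{Meg}. The regressions therefore cost $O(n\iota^2)$.

The $EK$ conversions cost $\tilde O(HN)$, which is $\tilde O(n)$. Each OPL response needs at most two searches over $O(N\tau^{-k})$ actions. Each action requires only the subnetwork of its own cell, which has size $O(\iota)$. This gives the stated total and completes the proof of Theorem~\ref{thm:up}.\qed

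\section{Proof of Theorem~\ref{thm:low}}
We use Assouad's method. The instances depend on a width $h>0$, an integer $D\ge1$ and a sign vector $\omega\in\{+,-\}^D$.

\subsubsection*{Step 1: The dynamics and the data}
Let $\cS_0=[3/4,1]^{d_s}$ and $\cS_1=[0,1/4]^{d_s}$, and let $\rho$ be uniform on $\cS_0$. Put $c_1=16^{-d_s}$. For $h\le1/16$ and $D\le\lceil c_1h^{-d_s}\rceil$, the set $\cS_1$ contains $D$ disjoint open cubes of side $2h$, with centers $s^1,\dots,s^D$. Let $\nu_1$ be uniform on the union of the concentric cubes of side $h$.

Fix smooth $[0,1]$-valued functions $\vartheta_1(s)$ and $\vartheta_2(a)$ with the following properties. First, $\vartheta_1=1$ on $\cS_0$ and $\vartheta_1=0$ on $\cS_1$. Second, $\vartheta_2$ vanishes on a set $\cA_0$ with $\lambda(\cA_0)>0$, and $\bar\vartheta=\int\vartheta_2\,d\lambda>0$. Third, $\vartheta=\vartheta_1\vartheta_2$ has $|\vartheta|_{B^\alpha_{p,q}}\le1/4$, which is arranged by scaling $\vartheta_2$. Define
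\[
P(\cdot|s,a)=(1-\vartheta(s,a))\,\rho+\vartheta(s,a)\,\nu_1 .
\]
On $\cS_0$, the behavior policy draws from $\eta_0=(1-\upsilon)\lambda(\cdot|\cA_0)+\upsilon\lambda$, where $\upsilon=4/(\kappa\bar\vartheta)\le1$. Elsewhere it draws from $\lambda$. Its normalized discounted occupancy is
\[
\mu=\mu_0\,\rho\otimes\eta_0+\mu_1\,\nu_1\otimes\lambda,\qquad\mu_0+\mu_1=1,\qquad\mu_1=\gamma\upsilon\bar\vartheta\mu_0 .
\]
Thus $\mu_0\ge1/2$ and $\mu_1\in[1/\kappa,4/\kappa]$, which gives $\kappa\mu\ge(\rho+\nu_1)\otimes\lambda$. Every admissible law is a mixture of $\rho$ and $\nu_1$. The density of $\mu$ above $\cS_0$ is bounded by a constant. So Assumption~\ref{as:cov} holds for $M\ge C$, provided that
\begin{equation}\label{eq:dens}
Dh^{d_s}\ge4/(\kappa M).
\end{equation}
Let $X=\sup_\pi\sum_{j\ge0}\gamma^j\Pr_\pi(s_j\in\cS_1)$. The same computation with $\upsilon=1$ shows that $X\ge H\bar\vartheta/4$.

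\subsubsection*{Step 2: The rewards}
Fix two distinct actions $a^+$ and $a^-$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(-1,1)^d$ and equals one on $[-1/2,1/2]^d$. Put
\[
\varphi_i^\pm(s,a)=\varphi\Big(\frac{s-s^i}h,\frac{a-a^\pm}h\Big).
\]
These $2D$ functions have disjoint supports when $h\le h_0$, for a constant $h_0\le1/16$. Rewards are Bernoulli, independent of the next state, with mean
\[
\bar r_\omega=\frac1{2H}+t\sum_{i=1}^D\varphi_i^{\omega_i},\qquad t=\frac{64\,\epsilon}{\bar\vartheta H}.
\]
For small $\epsilon_0$ we have $1/(2H)\le\bar r_\omega\le1/H\le1/2$.

Let $j=\lfloor\alpha\rfloor+1$. The $j$-th modulus of $\bar r_\omega$ at scale $x$ is at most $Ct(Dh^d)^{1/p}\min\{1,(x/h)^j\}$. Hence $|\bar r_\omega|_{B^\alpha_{p,q}}\le1/2$ provided that, for a small constant $c_2$,
\begin{equation}\label{eq:semi}
t\,h^{-\beta}(Dh^{d_s})^{1/p}\le c_2 .
\end{equation}
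For any $f$ with $|f|\le1$,
\[
Tf=\bar r_\omega+\gamma\int V_f\,d\rho+\gamma\,\vartheta\int V_f\,d(\nu_1-\rho).
\]
This function is smooth, is bounded by $1/H+\gamma=1$, and has seminorm at most $1/2+2\cdot\frac14=1$. So Assumption~\ref{as:clo} holds for all architectures.

\subsubsection*{Step 3: Reduction to testing}
For a policy $\pi$, put $X_i^\pm=D\sum_j\gamma^j\E_\pi\varphi_i^\pm(s_j,a_j)$. These numbers do not depend on $\omega$. The $D$ cubes are equally likely at every time, so $X_i^++X_i^-\le X$. Actions taken in $\cS_1$ do not affect the transitions. Therefore
\[
V^\pi=\frac12+\frac tD\sum_iX_i^{\omega_i},\qquad V^*=\frac12+tX .
\]
Let $\hat\omega_i$ be the sign that maximizes $X_i^\pm$ for the returned policy. If $\hat\omega_i\ne\omega_i$, then $X_i^{\omega_i}\le X/2$. Let $\mathsf e$ be the fraction of wrong signs. Then $\subopt\ge tX\mathsf e/2\ge8\epsilon\,\mathsf e$.

Flipping one sign changes the reward law on a set of $\mu$-mass at most $Ch^k/(\kappa D)$. On that set, the Kullback--Leibler divergence of the two Bernoulli laws is at most $4Ht^2$. The divergence of the two laws of the data is thus at most $1/2$ when
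\begin{equation}\label{eq:small}
n\le c\,\kappa H\epsilon^{-2}Dh^{-k}.
\end{equation}
By Pinsker's inequality, their total variation distance is then at most $1/2$. So under the uniform prior on $\omega$, each sign is wrong with probability at least $1/4$. For some $\omega$ we get $\E\mathsf e\ge1/4$, and hence $\Pr(\mathsf e>1/8)\ge1/8$. On this event, $\subopt>\epsilon$.

\subsubsection*{Step 4: Choosing the scale}
Consider case (a), and write $x=\epsilon/H$. Put $\Xi'=\max\{1,c_1\Xi(x)/4\}$ if $\bar d>p\beta$, and $\Xi'=1$ otherwise. For a large constant $C_2$, take
\[
h=C_2\big(x\,\Xi'^{-1/p}\big)^{1/\beta},\qquad D=\lceil c_1h^{-d_s}/\Xi'\rceil .
\]
Condition \eqref{eq:dens} holds when $\kappa\ge4/c_1$. Since $Dh^{d_s}\le1/\Xi'+h^{d_s}$, the left side of \eqref{eq:semi} is at most $CC_2^{-\beta}+th^{-\alpha_0}$, with $C$ independent of $C_2$.

If $\alpha_0>0$, then $\Xi'\le x^{-d_s/\alpha_0}$. This gives $h\ge C_2x^{1/\alpha_0}$ and $th^{-\alpha_0}\le CC_2^{-\alpha_0}$. If $\alpha_0\le0$, then $th^{-\alpha_0}\le t\le C\epsilon_0$ whenever $h\le1$. Choosing first $C_2$ large and then $\epsilon_0$ small therefore ensures both \eqref{eq:semi} and $h\le h_0$. Finally,
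\[
Dh^{-k}\ge c_1h^{-\bar d}/\Xi'\ge c\,x^{-\bar d/\beta}\,\Xi'^{\,\bar d/(p\beta)-1}\ge c\,N_*(x).
\]
So the hypothesis of (a) implies \eqref{eq:small}.

Consider case (b). If $\beta\le0$, take $D=\lceil c_1h^{-d_s}\rceil$. Conditions \eqref{eq:dens} and \eqref{eq:semi} hold for all $h\le h_0$ when $\epsilon_0$ is small, and $Dh^{-k}\to\infty$ as $h\to0$. If $\beta>0$, $\alpha\le d/p$ and $M=\infty$, then $p\beta\le d_s<\bar d$. Apply case (a) with a finite density bound $M'$. Its instances are allowed when $M=\infty$, and $N_*(x)\to\infty$ as $M'\to\infty$. In both situations, \eqref{eq:small} can be met for any given $n$.\qed

\section{Technical Lemmas}
The first lemma is a regularized variant of the outlier removal of \citet{DV}. We include its proof.

\begin{lem}[Grouping]\label{lem:bal}
Let $\varrho$ be a probability measure, and let $\phi$ be a measurable map into the unit ball of $\mathbb R^{d'}$, with $d'\le d_\ell$. There are at most $\log_2n+2$ disjoint sets $G$ of positive measure, covering all but mass $1/(2n)$, such that
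\[
\phi^\top\Sigma_G^{-1}\phi\le\Lambda\ \text{ on }G,\qquad\Sigma_G=n^{-2}\mathrm{Id}+\E_\varrho[\phi\phi^\top|G].
\]
Let $\Sigma_G=A_GA_G^\top$ and $\psi_G=\Lambda^{-1/2}A_G^{-1}\phi$. Then every $h=\langle\mathbf c,\phi\rangle$ satisfies
\begin{equation}\label{eq:bal}
\sup_G|h|\le\Lambda\big\|\E_\varrho[\psi_Gh\,|G]\big\|_2+\frac{\sqrt\Lambda\,\|\mathbf c\|_2}n\le\Lambda\,\E_\varrho\big[|h|\,\big|G\big]+\frac{\sqrt\Lambda\,\|\mathbf c\|_2}n .
\end{equation}
If $\varrho$ is uniform on $n''\le n$ indices, the sets cover all indices and are found in $O(n''\log n)$ operations.
\end{lem}
\begin{proof}
Let $G_0$ be the whole space, and define
\[
\Sigma_i=n^{-2}\mathrm{Id}+\int_{G_i}\phi\phi^\top d\varrho,\qquad G_{i+1}=G_i\cap\{\phi^\top\Sigma_i^{-1}\phi\le\Lambda/2\}.
\]
By concavity of $\log\det$,
\[
\log\det\Sigma_i-\log\det\Sigma_{i+1}\ge\mathrm{tr}\big(\Sigma_i^{-1}(\Sigma_i-\Sigma_{i+1})\big)\ge\tfrac\Lambda2\,\varrho(G_i\setminus G_{i+1}).
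\]
All eigenvalues lie in $[n^{-2},1+n^{-2}]$, so the total decrease of $\log\det$ is at most $\Lambda/4$. Hence $\varrho(G_i)\ge1/2$ for all $i$. Moreover, within $O(\Lambda)$ rounds there is an $i$ with $\det\Sigma_{i+1}\ge\frac12\det\Sigma_i$.

For this $i$, the eigenvalues of $\Sigma_i^{-1/2}\Sigma_{i+1}\Sigma_i^{-1/2}$ are at most one and have product at least $1/2$. So each is at least $1/2$. The set $G=G_{i+1}$ then has $\Sigma_G\succeq\Sigma_{i+1}\succeq\Sigma_i/2$, which gives the required bound on $G$. Repeat with $\varrho$ conditioned on the complement, for at most $\lceil\log_2n\rceil+1$ stages. The remaining mass is at least halved at each stage. This proves the statements about coverage and running time.

For \eqref{eq:bal}, write
\[
h=(A_G^{-1}\phi)^\top A_G^{-1}\big(\E_\varrho[\phi h|G]+n^{-2}\mathbf c\big),
\]
and use $\|A_G^{-1}\phi\|_2\le\sqrt\Lambda$ on $G$ and $\|A_G^{-1}\|\le n$.
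\end{proof}

\begin{lem}[Bernstein's inequality]\label{lem:bern}
Let $Y$ be a sum of independent variables $Y_i$ with $|Y_i-\E Y_i|\le a$. For $x>0$, with probability at least $1-2e^{-x}$,
\[
|Y-\E Y|\le\sqrt{2x\,\mathrm{Var}\,Y}+ax .
\]
For $\theta\in(0,1]$, the right side is at most $\theta\,\mathrm{Var}\,Y+(a+1)x/\theta$. If $Y_i\in[0,a]$, the same event gives $\frac12\E Y-2ax\le Y\le2\E Y+2ax$.
\end{lem}

\begin{lem}[Whitney's inequality in summed form; see \citealp{DP}]\label{lem:whit}
Let $1\le p\le\infty$, $i\ge1$ and $g\in L^p([0,1]^d)$. Partition the cube into boxes with sides in $[2^{-j-1},2^{-j+1}]$. There is a function $h$, polynomial of degree less than $i$ in each variable on each box, with $\|g-h\|_p\le C(d,i,p)\,\omega_i(g,2^{-j})_p$.
\end{lem}

\begin{lem}[{\citealp[Propositions 2 and 3]{Yar}}]\label{lem:yar}
For $x\in(0,1)$, there is an explicit ReLU network $\sq:[0,1]\to[0,1]$, a piecewise linear interpolant of the square, with $y^2\le\sq(y)\le y^2+x$. Composing the resulting approximate products gives, for each polynomial of fixed degree and dimension with bounded coefficients, an explicit ReLU network within $x$ of it on the unit cube. These networks have bounded parameters, and their depth and number of parameters are $O(\log(2/x))$.
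\end{lem}

\end{document}
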